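# The Speed Limit of the Difference-of-Convex Algorithm for PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Quan, Suykens and Patrinos gave several difference-of-convex (DC) formulations of principal component analysis (PCA) and identified the difference-of-convex algorithm (DCA) with simultaneous iteration. We determine how much a different formulation can gain. If the two convex functions that define the DCA steps are twice differentiable at a solution, there is no gain in the worst case. From a warm start, DCA does not improve on simultaneous iteration even by a constant factor, whatever auxiliary variables are added. Without such an assumption, restarted block Lanczos becomes an instance of plain DCA on a data-independent DC pair. The dependence on the relative eigengap $\gamma$ then drops from $1/\gamma$ to $1/\sqrt\gamma$. A matching lower bound shows that no formulation has a better rate.

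## 1 Introduction

Large instances of PCA are solved by repeatedly multiplying the data matrix with a thin block of vectors. The cost is governed by the relative eigengap $\gamma$. Simultaneous iteration needs about $1/\gamma$ iterations per digit of accuracy, whereas block Lanczos needs about $1/\sqrt\gamma$.

Quan, Suykens and Patrinos [1] study PCA through problems of the form $\min_W G(W)-F(XW)$, where $G$ and $F$ are convex and do not depend on the data $X$. They derive several such pairs, and show that DCA [2] on the variance objective is simultaneous iteration [1, Theorem 3.11]. Their other PCA pairs lead to closely related iterations. This leaves open whether a better pair, possibly with extra columns or with variables that serve as memory, would make DCA faster.

**Contributions.** We prove three results.

1. We give a lower bound for all formulations with a second-order expansion at a solution. For quadratic expansions, the bound is exactly the rate of simultaneous iteration. In the setting of [1], a bound of order $1/\gamma$ holds for every semialgebraic pair, and for one component the exact bound holds for every convex pair.
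2. We construct nonsmooth formulations on which DCA is forced to execute a prescribed subspace method, such as restarted block Lanczos.
3. We show that the resulting rate is optimal among all formulations.

The table gives the best worst-case factor by which $k$ iterations can multiply the error of a warm start in high dimension. Here $\rho=(1-\sqrt\gamma)/(1+\sqrt\gamma)$.

| Second-order term at the solution | Lower bound | Upper bound | Iterations per digit |
|---|---|---|---|
| Quadratic | $(1-\gamma)^{2k}$ | $(1-\gamma)^{2k}$ | $\Theta(1/\gamma)$ |
| Homogeneous of degree two | $1-(4k+1)\gamma$ | $(1-\gamma)^{2k}$ | $\Theta(1/\gamma)$ |
| No assumption | $\frac12\rho^{2k+1}$ | $4\rho^{2k-2}$ | $\Theta(1/\sqrt\gamma)$ |

**Related work.** The link between DCA and the power method appears in [3] and is extended to blocks in [1]. Worst-case analyses of DCA [4, 5, 6] choose the convex functions adversarially. Here they may be chosen as favorably as possible, and only the data are adversarial. The choice of decomposition for a fixed objective is studied in [7, 8]. Accelerated variants such as [9, 10] modify the algorithm, which we leave unchanged.

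Lower bounds for general matrix-vector algorithms [11, 12] also apply to Lanczos, so they cannot give the order $1/\gamma$. To our knowledge, neither a bound of this order over all smooth formulations nor a DC formulation of bounded width attaining the Lanczos rate was known. The Chebyshev estimate behind Theorem 4.3 is classical [13], and Theorem 4.4 uses the resisting oracle of Nemirovski and Yudin [14]. The overall picture resembles that of lifted Markov chains, where a square-root speedup requires giving up reversibility [15].

## 2 Preliminaries

### 2.1 Notation

The data matrix is $X\in\mathbb R^{N\times d}$, with singular triplets $(\sigma_i,u_i,v_i)$ in nonincreasing order, and $s<\min(N,d)$ is the number of components. We put $A=X^\top X$ and $\lambda_i=\sigma_i^2$. The matrix $X$ *has gap* $\gamma\in(0,1)$ if $\lambda_s>0$ and $\lambda_{s+1}\le(1-\gamma)\lambda_s$.

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{S_p}$ is the Schatten $p$-norm. For a matrix $Z$, we write $Z^\dagger$ for the pseudoinverse and $[Z]_s$ for a best approximation of rank at most $s$. If $U\Sigma V^\top$ is a compact SVD of $Z$, then $\operatorname{pol}(Z)=UV^\top$. A partial isometry is a matrix with singular values in $\{0,1\}$.

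### 2.2 Difference-of-convex formulations

Fix $m\ge s$ and $n\ge0$. The primal and dual variables are
$$w=(W,z)\in\mathbb R^{d\times m}\times\mathbb R^n,\qquad h=(H,z')\in\mathbb R^{N\times m}\times\mathbb R^n,$$
and $L_Xw=(XW,z)$. For closed proper convex $G$ and $F$, let
$$\Psi_X(w,h)=G(w)+F^*(h)-\langle h,L_Xw\rangle,\qquad f_X(w)=\inf_h\Psi_X(w,h)=G(w)-F(L_Xw),$$
with $f_X=+\infty$ outside $\operatorname{dom}G$. Minimizing over $w$ instead gives the Toland dual. A *solution for $X$* is a minimizer of $\Psi_X$.

**Definition 2.1 (PCA formulation).** The pair $(G,F)$ is a *PCA formulation of width $m$* if, for every $X$,
$$\Phi(X):=-\inf f_X=\varphi(\sigma_1,\dots,\sigma_s),$$
where $\varphi$ is real-valued and strictly increasing in each argument. The *error* of $w$ is $e_X(w)=f_X(w)+\Phi(X)$.

The setting of [1] is $m=s$, $n=0$. Its formulations (l) and (p) have $\varphi=\frac12\sum\sigma_i^2$, formulation (n) has $\varphi=(\sum\sigma_i^2)^{1/2}$, and formulation (k) has $\varphi=\frac14\sum\sigma_i^4$. We allow $G$ and $F$ to depend on the dimensions, on a target gap and on the number of iterations. The next result shows that solutions always carry the principal subspaces.

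**Proposition 2.2.** If $\sigma_s>\sigma_{s+1}$ and $(w,h)$ is a solution for $X$, then $HW^\top\in\partial\Phi(X)$. Moreover, $HW^\top=\sum_{i\le s}\mu_iu_iv_i^\top$ for some SVD of $X$ and some $\mu_i>0$.

### 2.3 Difference-of-convex algorithm

The iteration is
$$h^{(k)}\in\partial F(L_Xw^{(k)}),\qquad w^{(k+1)}\in\partial G^*(L_X^\top h^{(k)}).\tag{DCA}$$
It is exact alternating minimization of $\Psi_X$. In particular, $f_X(w^{(k)})=\Psi_X(w^{(k)},h^{(k)})$ is nonincreasing. A *warm start* is the primal part of a solution for a nearby data matrix.

**Definition 2.3 (Regularity).** A solution $(w,h)$ for $X$ is *semiregular* if
$$F(L_Xw+\eta)=F(L_Xw)+\langle h,\eta\rangle+\omega(\eta)+o(\|\eta\|^2),$$
$$G^*(L_X^\top h+\xi)=G^*(L_X^\top h)+\langle w,\xi\rangle+\chi(\xi)+o(\|\xi\|^2),$$
where $\omega$ and $\chi$ are finite and positively homogeneous of degree two. It is *regular* if they are quadratic forms.

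Solutions need not be isolated, and $G$ may be an indicator function. When $\sigma_s>\sigma_{s+1}$, all solutions of (k), (l), (n) and (p) are regular, because $F$ and $G^*$ are smooth at matrices of full column rank. The same holds for the proximal gradient method on (l), which is (DCA) with $z$ a copy of $W$.

## 3 Optimality of Simultaneous Iteration

In this section we bound the progress of (DCA) from a semiregular solution, and then show that this assumption is often automatic. All proofs are in Appendix B.

**Theorem 3.1 (Speed limit).** Consider a PCA formulation of width $m$, and suppose $r:=2m-s+1\le\min(N,d)$. Let $\sigma_s>\sigma_{s+1}$ and let $(w,h)$ be a semiregular solution for $X$. There are matrices $X_\varepsilon\to X$, with the same singular values as $X$, for which the following holds.

Fix $k\ge1$ and run (DCA) for $X_\varepsilon$ from $w^{(0)}=w$, with any choice of subgradients. For small $\varepsilon>0$ the first $k$ iterations are defined and $e_{X_\varepsilon}(w)>0$. Moreover,
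$$\liminf_{\varepsilon\downarrow0}\frac{e_{X_\varepsilon}(w^{(k)})}{e_{X_\varepsilon}(w^{(0)})}\ge1-(4k+1)\Big(1-\frac{\sigma_r}{\sigma_s}\Big).\tag{1}$$
If the solution is regular, then
$$\liminf_{\varepsilon\downarrow0}\frac{e_{X_\varepsilon}(w^{(k)})}{e_{X_\varepsilon}(w^{(0)})}\ge\Big(\frac{\sigma_r}{\sigma_s}\Big)^{4k}.\tag{2}$$

For $m=s$ we have $r=s+1$, and simultaneous iteration attains (2) with equality by Lemma B.2. It is therefore optimal for every spectrum and every $k$, however large $n$ is. For $m>s$, a spectrum with $\sigma_{s+1}=\dots=\sigma_r$ shows that extra columns do not help in the worst case.

The proof writes $X$ as a convex combination of two matrices that share its solution. Almost all of the weight lies on a matrix with a repeated singular value. We rotate the data by a symmetry of that matrix, so only the small remaining weight can drive the iteration.

**Remark 3.2.** Some bound on the width is necessary. For $m=d$, take $G$ to be the indicator of $\{I\}$ and $F(Y)=\frac12\|[Y]_s\|^2$. Then a single gradient of $F$ solves PCA.

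**Proposition 3.3 (Automatic regularity).** Consider a PCA formulation with $m=s$ and $n=0$. For almost every $X$:

1. if $G$ and $F$ are semialgebraic, every solution is semiregular;
2. if $s=1$, every solution is regular, with no further assumption on $G$ and $F$.

Thus no semialgebraic pair in the setting of [1], smooth or not, avoids the order $1/\gamma$.

## 4 Acceleration Through Nonsmooth Formulations

### 4.1 Subspace methods as instances of DCA

Let $p\ge s$ and define
$$\mathcal S=\{S\in\mathbb R^{N\times p}:\operatorname{rank}S\le s\},\qquad \mathcal R=\{R\in\mathbb R^{d\times p}:\operatorname{rank}R\le s,\ \|R\|_{S_\infty}\le1\}.$$

**Definition 4.1 (Subspace method).** A *subspace method* consists of a nonempty set $\mathcal Z$ of states, a map $B$ from states to partial isometries in $\mathbb R^{d\times p}$, and an update $\mathcal U:\mathcal Z\times\mathcal S\times\mathcal R\to\mathcal Z$. All three are semialgebraic, and
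$$\operatorname{col}R\subseteq\operatorname{col}B(\mathcal U(\zeta,S,R))\quad\text{for all }\zeta,S,R.\tag{3}$$
From an initial triple $(\zeta_{-1},S_{-1},R_{-1})$, the method computes
$$\zeta_k=\mathcal U(\zeta_{k-1},S_{k-1},R_{k-1}),\qquad S_k=[XB(\zeta_k)]_s,\qquad R_k=\operatorname{pol}(X^\top S_k).$$

Each iteration is a Rayleigh–Ritz step followed by a power step, and (3) keeps the result in the next search space. Simultaneous iteration is an example with $p=s$. Unpreconditioned LOBPCG [16] is an example with $p=3s$.

**Theorem 4.2 (Simulation).** For every subspace method there is a semialgebraic PCA formulation of width $2p$ with $\varphi=\frac12\sum\sigma_i^2$, together with points $w(i,\zeta,S,R)$ for $i\in\{0,1\}$, with the following property. Suppose that
$$S_j\ne XR_j\ \ (-1\le j<k),\qquad \sigma_s(XB(\zeta_j))>\sigma_{s+1}(XB(\zeta_j))\ \ (0\le j<k).\tag{4}$$
Then every (DCA) sequence started at $w(0,\zeta_{-1},S_{-1},R_{-1})$ satisfies
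$$w^{(k)}=w(k\bmod2,\zeta_{k-1},S_{k-1},R_{k-1}),\qquad f_X(w^{(k)})=-\tfrac12\|S_k\|^2.$$
The first identity holds up to one slack coordinate that has no effect on the iteration.

The conclusion covers every choice of subgradients, so the method is not hidden in a tie-breaking rule.

### 4.2 The optimal rate

Applying Theorem 4.2 to block Lanczos, restarted every $T$ steps, gives the following result. Condition (4) is no longer needed.

**Theorem 4.3 (Lanczos rate).** For every $T\ge1$ there is a semialgebraic PCA formulation of width $4s$ with these properties. Each $V\in\mathbb R^{d\times s}$ with orthonormal columns lifts to a point $w[V]$ with $f_X(w[V])=-\frac12\|XV\|^2$ for all $X$. Let $X$ have gap $\gamma$, and suppose the largest angle $\theta$ between $\operatorname{col}V$ and the principal subspace is less than $\pi/2$. Then every (DCA) sequence from $w[V]$ satisfies
$$e_X(w^{(T)})\le\frac{4\rho^{2T-2}}{\cos^2\theta}\,e_X(w^{(0)}).\tag{5}$$
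If $e_X(w^{(0)})\le(\lambda_s-\lambda_{s+1})/4$, then also $e_X(w^{(jT)})\le(8\rho^{2T-2})^j\,e_X(w^{(0)})$ for all $j$.

Since $\rho\le e^{-2\sqrt\gamma}$, the choice $T=1+\lceil\gamma^{-1/2}\rceil$ makes $8\rho^{2T-2}<1/6$. If $V$ spans the principal subspace of a nearby matrix, then $w[V]$ is a warm start and $\theta$ is close to zero. The next result shows that the rate in (5) cannot be improved.

**Theorem 4.4 (Lower bound for all formulations).** Consider any PCA formulation of width $m$ for which (DCA) is well defined, with fixed selections of $\partial F$ and $\partial G^*$. Let $\gamma\in(0,1)$ and $\min(N,d)\ge(k+2)(m+2)$. Let $(w,h)$ be a solution for a rank-$s$ matrix $X_0$ with distinct nonzero singular values and $\sigma_s=1$.

For each small $\varepsilon>0$ there are matrices $X'_\varepsilon$ and $X_\varepsilon$, at distance $\varepsilon$ and both with gap $\gamma$, such that $(w,h)$ is a solution for $X'_\varepsilon$ and (DCA) for $X_\varepsilon$ from $w$ satisfies
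$$\liminf_{\varepsilon\downarrow0}\frac{e_{X_\varepsilon}(w^{(k)})}{e_{X_\varepsilon}(w^{(0)})}\ge\frac12\rho^{2k+1}.$$

## 5 Limitations

The lower bounds concern the objective error from warm starts. They exclude better guarantees that hold for all initial points near a solution, but say nothing about a specially prepared initial point. Theorem 4.3, in turn, is stated for the lifted points $w[V]$.

The accelerated formulation is an existence result in exact arithmetic. It uses $O(Ts(N+d))$ auxiliary variables and is not proposed as a replacement for Lanczos software. Lastly, Proposition 3.3 does not cover non-semialgebraic pairs when $s\ge2$.

## 6 Conclusion and future outlook

Simultaneous iteration is the fastest DCA for PCA from regular warm starts, which explains why the reformulations in [1] do not change the rate. Nonsmooth formulations with memory reach the Lanczos rate and cannot exceed it. It remains open whether acceleration is possible at width exactly $s$, and whether the exact bound (2) extends to all semiregular solutions.

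## A Facts from convex analysis and semialgebraic geometry

**Fact A.1 (Spectral subgradients, [17, Prop. 2.2, Cor. 2.5]).** A finite convex unitarily invariant function equals $g\circ\sigma$ with $g$ absolutely symmetric. Its subgradients at $X$ are the matrices $\sum\mu_iu_iv_i^\top$, over all $\mu\in\partial g(\sigma(X))$ and all SVDs of $X$.

**Fact A.2 (Limits, [18, Theorems 7.17, 11.34, 12.35]).** Let closed proper convex functions $g_\varepsilon$ converge pointwise to a finite function $g$. Then the convergence is uniform on bounded sets, and:

- (a) if $\eta_\varepsilon\to\eta$, the sets $\partial g_\varepsilon(\eta_\varepsilon)$ are eventually nonempty and uniformly bounded, with all cluster points in $\partial g(\eta)$;
- (b) for every $y$ there are $y_\varepsilon\to y$ with $g_\varepsilon^*(y_\varepsilon)\to g^*(y)$.

**Fact A.3 (Alexandrov, [18, Theorem 13.51]).** A finite convex function has a quadratic Taylor expansion at almost every point.

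**Fact A.4 (Homogeneous functions, [19, §15]).** Let $g\ge0$ be finite, convex and positively homogeneous of degree two. Then $\sqrt g$ is subadditive, and $g^*$ is positively homogeneous of degree two and positive away from $0$. For $y\in\operatorname{dom}g^*$ we have $\langle y,\eta\rangle\le2\sqrt{g^*(y)g(\eta)}$. If $y\in\partial g(\eta)$, Euler's identity gives $g^*(y)=g(\eta)$.

**Fact A.5 (Semialgebraic sets, [20]).** Images, convex hulls and conjugates preserve semialgebraicity. A bounded semialgebraic function of one variable has one-sided limits. A semialgebraic family of nonempty sets has a semialgebraic selection.

## B Missing proofs

### B.1 Proof of Proposition 2.2

The function $\Phi$ is a supremum of the affine functions $Z\mapsto-\Psi_Z(w',h')$, so it is convex. For a solution,
$$\Phi(Z)\ge-\Psi_Z(w,h)=\Phi(X)+\langle HW^\top,Z-X\rangle,$$
so $HW^\top\in\partial\Phi(X)$. Apply Fact A.1 to $\Phi=g\circ\sigma$. Near $\sigma(X)$, the function $g$ does not depend on the coordinates $i>s$, so those $\mu_i$ vanish. Slightly decreasing a coordinate $i\le s$ strictly decreases $g$, so $\mu_i>0$. ∎

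### B.2 Proof of Theorem 3.1

**Step 1: two matrices with the same solution.** Use the SVD from Proposition 2.2. Let $U_\circ,\Sigma_\circ,V_\circ$ collect the triplets $s+1,\dots,r$, of which there are $2(m-s)+1$.

The spaces $\operatorname{col}H$ and $\operatorname{col}W$ have dimension at most $m$ and contain the leading $s$ singular vectors. Each of the equations $H^\top U_\circ a=0$ and $W^\top V_\circ a=0$ therefore imposes at most $m-s$ conditions, and some unit vector $a$ satisfies both. The matrix $E=U_\circ aa^\top V_\circ^\top$ has $EW=0$ and $E^\top H=0$.

Choose $t_+>0$ so that the largest eigenvalue of $\Sigma_\circ+t_+aa^\top$ is $\sigma_s$. Testing with $a$ gives $t_+\le\sigma_s-\sigma_r$. For $t_-=\sigma_s+\sigma_r$, the eigenvalues of $\Sigma_\circ-t_-aa^\top$ lie in $[-\sigma_s,\sigma_s]$. Hence $X_\pm=X\pm t_\pm E$ have the same leading $s$ singular values as $X$, and
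$$X=(1-\alpha)X_++\alpha X_-,\qquad 0<\alpha=\frac{t_+}{t_++t_-}\le\frac12\Big(1-\frac{\sigma_r}{\sigma_s}\Big).\tag{6}$$
Below, $Z$ ranges over $\{X,X_+,X_-\}$, and a subscript $\pm$ stands for $X_\pm$. The quantities $L_Zw$, $L_Z^\top h$ and $\Phi(Z)$ do not depend on $Z$, so $(w,h)$ is a solution for all three matrices.

**Step 2: a rotation.** Let $\bar a$ be a unit leading eigenvector of $\Sigma_\circ+t_+aa^\top$, and put $\bar u=U_\circ\bar a$ and $\bar v=V_\circ\bar a$. Let $O_\varepsilon$ and $O'_\varepsilon$ rotate the oriented planes $(u_s,\bar u)$ and $(v_s,\bar v)$ by the angle $\varepsilon$. Define $Z_\varepsilon=O_\varepsilon Z{O'_\varepsilon}^\top$.

The matrix $X_+$ is the orthogonal direct sum of $\sigma_s(u_sv_s^\top+\bar u\bar v^\top)$ and a remainder, so it is fixed by this rotation. Proposition 2.2 gives
$$\langle HW^\top,Z-Z_\varepsilon\rangle=c_Z\sin^2\varepsilon,\qquad c_Z=\mu_s(\sigma_s-\bar u^\top Z\bar v).$$
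Let $\dot Z$ be the derivative of $Z_\varepsilon$ at $0$, and set $\eta_Z=(\dot ZW,0)$ and $\xi_Z=(\dot Z^\top H,0)$. The quantities $c_Z,\eta_Z,\xi_Z$ are affine in $Z$ and vanish at $X_+$. Also $c_X>0$, because $\bar u^\top X\bar v\le\sigma_{s+1}$.

**Step 3: the limiting problem.** Put
$$\omega_\varepsilon(\eta)=\varepsilon^{-2}\big[F(L_Xw+\varepsilon\eta)-F(L_Xw)-\varepsilon\langle h,\eta\rangle\big],$$
and define $\chi_\varepsilon$ from $G^*$ in the same way. These functions are nonnegative and convex, and they converge to $\omega$ and $\chi$. Their conjugates are
$$\omega_\varepsilon^*(y)=\varepsilon^{-2}\big[F^*(h+\varepsilon y)-F^*(h)-\varepsilon\langle y,L_Xw\rangle\big],$$
$$\chi_\varepsilon^*(x)=\varepsilon^{-2}\big[G(w+\varepsilon x)-G(w)-\varepsilon\langle h,L_Xx\rangle\big].$$
Expanding the bilinear term gives, uniformly for bounded $x$ and $y$,
$$\frac{\Psi_{Z_\varepsilon}(w+\varepsilon x,h+\varepsilon y)+\Phi(X)}{\varepsilon^2}=\chi_\varepsilon^*(x)+\omega_\varepsilon^*(y)-\langle y,L_Zx+\eta_Z\rangle-\langle\xi_Z,x\rangle+c_Z+O(\varepsilon).\tag{7}$$
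The left side is nonnegative because $\Phi(Z_\varepsilon)=\Phi(X)$. By Fact A.2(b),
$$q_Z(x,y):=\chi^*(x)+\omega^*(y)-\langle y,L_Zx+\eta_Z\rangle-\langle\xi_Z,x\rangle+c_Z\ge0.$$
By (6), $q_X=(1-\alpha)q_++\alpha q_-$.

Write the iterates as $w^{(j)}=w+\varepsilon x_j^\varepsilon$ and $h^{(j)}=h+\varepsilon y_j^\varepsilon$. They satisfy
$$y_j^\varepsilon\in\partial\omega_\varepsilon\big(L_{X_\varepsilon}x_j^\varepsilon+\eta_X+O(\varepsilon)\big),\qquad x_{j+1}^\varepsilon\in\partial\chi_\varepsilon\big(L_{X_\varepsilon}^\top y_j^\varepsilon+\xi_X+O(\varepsilon)\big).$$
By Fact A.2(a) and induction, they exist and stay bounded for $j\le k$ and small $\varepsilon$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which they converge to points with
$$x_0=0,\qquad y_j\in\partial\omega(L_Xx_j+\eta_X),\qquad x_{j+1}\in\partial\chi(L_X^\top y_j+\xi_X).$$
The conjugate values converge too, by the Fenchel–Young equality. Thus (7) yields
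$$\varepsilon^{-2}e_{X_\varepsilon}(w^{(j)})\to\Delta_j:=q_X(x_j,y_j).$$

The point $y_0$ minimizes $q_X(0,\cdot)$. We have $q_X(0,0)=c_X>0$, and $q_X(0,y)\ge(1-\alpha)\omega^*(y)>0$ for $y\ne0$. Hence $0<\Delta_0\le c_X$. It remains to bound $\Delta_k/\Delta_0$.

**Step 4: proof of (1).** Dividing $q_X(tx,ty)\ge0$ by $t^2$ and letting $t\to\infty$ gives
$$\chi^*(x)+\omega^*(y)\ge\langle y,L_Xx\rangle.\tag{8}$$
Consequently $\omega(L_Xx)\le\chi^*(x)$ and $\chi(L_X^\top y)\le\omega^*(y)$.

Next, $q_-(0,\cdot)\ge0$ says that $\omega(\eta_-)\le c_-$. Since $\eta_X=\alpha\eta_-$ and $c_X=\alpha c_-$, we get $\omega(\eta_X)\le\delta^2$, where $\delta=\sqrt{\alpha c_X}$. Likewise $\chi(\xi_X)\le\delta^2$. Fact A.4 now gives
$$\sqrt{\omega^*(y_j)}\le\sqrt{\chi^*(x_j)}+\delta,\qquad\sqrt{\chi^*(x_{j+1})}\le\sqrt{\omega^*(y_j)}+\delta.$$
So $\sqrt{\chi^*(x_k)}\le2k\delta$ and $\sqrt{\omega^*(y_k)}\le(2k+1)\delta$. By (8) and Fact A.4,
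$$\Delta_k\ge c_X-\langle y_k,\eta_X\rangle-\langle\xi_X,x_k\rangle\ge c_X\big(1-2\alpha(4k+1)\big).$$
Together with $\Delta_k\ge0$, $\Delta_0\le c_X$ and (6), this proves (1).

**Step 5: proof of (2).** Write $\chi(\xi)=\frac12\|P\xi\|^2$ and $\omega(\eta)=\frac12\|Q\eta\|^2$ with $P,Q$ symmetric positive semidefinite, and let $M_Z=QL_ZP$. We have $\chi^*(Px)\le\frac12\|x\|^2$, with equality on $\operatorname{col}P$. Therefore
$$g_Z(x):=\tfrac12\|x\|^2-\tfrac12\|M_Zx+Q\eta_Z\|^2-\langle P\xi_Z,x\rangle+c_Z\ \ge\ \inf_yq_Z(Px,y)\ge0.$$
In particular, $\|M_Z\|_{S_\infty}\le1$. The limiting iterates are $x_j=P\tilde x_j$, where $\tilde x_j\in\operatorname{col}P$ and
$$\tilde x_0=0,\qquad\tilde x_{j+1}=\tilde x_j-\nabla g_X(\tilde x_j),\qquad\Delta_j=g_X(\tilde x_j).$$

By (6), $g_X=(1-\alpha)g_++\tilde g$, where
$$\tilde g(x)=\alpha g_-(x)+\tfrac12\alpha(1-\alpha)\|M_+x-M_-x-Q\eta_-\|^2\ge0.$$
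For a unit vector $x$ with $t=\|M_-x\|\le1$, the second derivative of $\tilde g$ along $x$ is at most
$$\alpha\big[1-t^2+(1-\alpha)(1+t)^2\big]\le\kappa:=4\alpha(1-\alpha).$$
Here we used that the bracket is nondecreasing on $[0,1]$ when $\alpha\le\frac12$. A nonnegative function with Hessian at most $\kappa I$ satisfies $\|\nabla\tilde g\|^2\le2\kappa\tilde g$. Both $g_+$ and its gradient vanish at $0$, so
$$\|\nabla g_X(0)\|^2\le2\kappa\Delta_0.$$

Diagonalize the nonnegative quadratic $g_X$ about a minimizer $x^*$, with Hessian eigenvalues $\beta_i\in[0,1]$. Put $\pi_i=\beta_i(x_i^*)^2/(2\Delta_0)$, and add an index $0$ with $\beta_0=0$ and $\pi_0=\min g_X/\Delta_0$. Then $\pi$ is a probability vector, and
$$\sum_i\pi_i\beta_i=\frac{\|\nabla g_X(0)\|^2}{2\Delta_0}\le\kappa,\qquad\frac{\Delta_k}{\Delta_0}=\sum_i\pi_i(1-\beta_i)^{2k}.$$
Jensen's inequality and (6) give $\Delta_k/\Delta_0\ge(1-\kappa)^{2k}=(1-2\alpha)^{4k}\ge(\sigma_r/\sigma_s)^{4k}$. ∎

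### B.3 Proof of Proposition 3.3

We may assume $\sigma_s>\sigma_{s+1}$. At a solution, $W$ and $H$ have full column rank by Proposition 2.2. Apply $f_Z(W)\ge-\Phi(Z)$ with $Z=X+\eta W^\dagger$. Equality holds at $\eta=0$, so
$$\langle H,\eta\rangle\le F(XW+\eta)-F(XW)\le\Phi(X+\eta W^\dagger)-\Phi(X).\tag{9}$$
The dual problem gives the same bound for $G^*$. In particular, $F$ and $G^*$ are finite everywhere.

*Part 1.* By Fact A.3, for almost every $X$ the right side of (9) equals $\langle H,\eta\rangle+O(\|\eta\|^2)$. For each $\eta$, the quotient $\omega_\varepsilon(\eta)$ from B.2 is then a bounded semialgebraic function of small $\varepsilon>0$, so it converges. The limit is homogeneous of degree two because $\omega_\varepsilon(t\eta)=t^2\omega_{t\varepsilon}(\eta)$. By Fact A.2 the convergence is uniform on the unit sphere, which is the required expansion. The argument for $G^*$ is the same.

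*Part 2.* For $s=1$, the solution set depends only on the leading triplet $(\sigma,u,v)$. After possibly negating both $u$ and $v$, a solution has the form $(av,bu)$, where $a,b>0$ minimize $G(av)+F^*(bu)-\sigma ab$.

Fix $(u,v)$, and let $(a,b)$ and $(a',b')$ give solutions for $\sigma<\sigma'$. Following Topkis [21], compare them with their componentwise minimum $(a_\wedge,b_\wedge)$ and maximum $(a_\vee,b_\vee)$, respectively. The terms in $G$ and $F^*$ cancel in the sum, leaving
$$\sigma a_\wedge b_\wedge+\sigma'a_\vee b_\vee\le\sigma ab+\sigma'a'b'.$$
Since $a_\wedge b_\wedge+a_\vee b_\vee\ge ab+a'b'$, this forces $a_\vee b_\vee\le a'b'$. Thus $a\le a'$ and $b\le b'$. It follows that $\log\sigma$ is a 1-Lipschitz function of $\log(\sigma a)$, and also of $\log(\sigma b)$.

By Fact A.3 and polar coordinates, for almost every $(u,v)$ the functions $F$ and $G^*$ have quadratic expansions at almost every point of the rays through $u$ and $v$. Lipschitz maps preserve null sets. Hence, for almost every $\sigma$, the expansions exist at $XW=\sigma au$ and $X^\top H=\sigma bv$ for every solution. The exceptional triplets form a projection of a Borel set, so they are measurable, and they are null by Fubini's theorem. The leading triplet of a Gaussian matrix has a density, so the corresponding matrices form a null set. ∎

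### B.4 Proof of Theorem 4.2

Taking the closure of a convex hull could create new minimizers of the subproblems. A slack coordinate avoids this.

**Lemma B.1.** For every semialgebraic $\mathcal A\subseteq\mathbb R^l$ there is a closed convex semialgebraic set in $\mathbb R^{l+1}$ that projects onto $\operatorname{conv}\mathcal A$.

*Proof.* Write $\mathcal A$ as a finite union of sets $\{P_0=0,\ P_1>0,\dots,P_\nu>0\}$ with polynomials $P_i$. Lift each piece to the points $(x,t)$ with $t\ge\|x\|^2+\sum_{i\ge1}1/P_i(x)$. The union $\hat{\mathcal A}$ of these lifts is closed. We show that its convex hull is closed as well.

Take a convergent sequence of convex combinations, each with $l+2$ terms by Carathéodory's theorem. Pass to a subsequence along which the weights $\tau_i$ converge. Each product $\tau_it_i$ is bounded. A point whose weight has a positive limit is therefore bounded, and it converges in $\hat{\mathcal A}$ along a subsequence. If $\tau_i\to0$, then $\tau_i\|x_i\|\le\sqrt{\tau_i\cdot\tau_it_i}\to0$. Such terms only increase the last coordinate of the limit, and $\operatorname{conv}\hat{\mathcal A}$ is stable under such increases. ∎

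**The formulation.** Introduce primal labels $a=(i,\zeta,S,R)\in\{0,1\}\times\mathcal Z\times\mathcal S\times\mathcal R$ and dual labels $b=(j,\zeta',S')\in\{0,1\}\times\mathcal Z\times\mathcal S$. With $\zeta^+=\mathcal U(\zeta,S,R)$, define
$$\Theta_X(a,b)=\tfrac12\|S'\|^2+\begin{cases}-\langle S',XB(\zeta^+)\rangle+\|\zeta'-\zeta^+\|^2,&i=j,\\[2pt]-\langle S',XR\rangle+\|\zeta'-\zeta\|^2+\|S'-S\|^2,&i\ne j.\end{cases}$$
Set $W(a)=[B(\zeta^+),R]$ for $i=0$ and $W(a)=[R,B(\zeta^+)]$ for $i=1$. Set $H(b)=[S',0]$ for $j=0$ and $H(b)=[0,S']$ for $j=1$. The term of $\Theta_X$ that involves $X$ is then $-\langle H(b),XW(a)\rangle$.

The remainder is a polynomial in $(i,\zeta,\zeta^+,S)$ and $(j,\zeta',S')$, because the indicator of $i\ne j$ is $(i-j)^2$. It can therefore be written as $-\langle z'(b),z(a)\rangle$ with semialgebraic $z$ and $z'$. This gives
$$\Theta_X(a,b)=-\langle h(b),L_Xw(a)\rangle,$$
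where $w(a)=(W(a),z(a))$ and $h(b)=(H(b),z'(b))$ do not depend on $X$.

Apply Lemma B.1 to the sets $\{w(a)\}$ and $\{h(b)\}$, pairing each slack coordinate with a zero coordinate on the other side. Let $G$ and $F^*$ be the indicators of the resulting closed convex sets. From now on we suppress the slacks.

By bilinearity, $\inf\Psi_X=\inf\Theta_X$. Since $\operatorname{rank}S'\le s$ and both $B(\zeta^+)$ and $R$ are contractions, $\Theta_X\ge-\frac12\sum_{i\le s}\sigma_i^2$. Equality holds for $i\ne j$, $\zeta'=\zeta$, $R=[v_1,\dots,v_s,0]$ and $S'=S=XR$. So $(G,F)$ is a PCA formulation.

A unique minimizer of a linear function on a set is also its unique minimizer on the convex hull. It therefore suffices to follow the alternating minimization on labels.

**The dual step.** Fix $a=(i,\zeta,S,R)$. Among labels with $j=i$, the minimum is $-\frac12\|[XB(\zeta^+)]_s\|^2$. It is attained at $\zeta'=\zeta^+$ and $S'=[XB(\zeta^+)]_s$, and uniquely so under the gap condition in (4). For $j\ne i$,
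$$\Theta_X\ge-\tfrac12\|XR\|^2+\tfrac12\|S'-XR\|^2+\|S'-S\|^2.$$
By (3), $R$ is $B(\zeta^+)$ times a contraction of rank at most $s$, so $\|XR\|\le\|[XB(\zeta^+)]_s\|$. The labels with $j\ne i$ are thus never better, and they are strictly worse if $S\ne XR$. In particular, for every label,
$$f_X(w(a))=-\tfrac12\|[XB(\zeta^+)]_s\|^2.\tag{10}$$

**The primal step.** Let $0\le t<k$ and fix $b=(j,\zeta_t,S_t)$. By (4), $S_t$ has rank $s$. The matrix $Y_t=B(\zeta_t)S_t^\dagger S_t$ is a partial isometry of rank $s$ with $S_t=XY_t$. Hence $X^\top S_t=AY_t$ has rank $s$.

A contraction that maximizes $\langle X^\top S_t,\cdot\rangle$ is $R_t$ plus a matrix with orthogonal row and column spaces. So $R_t$ is the only maximizer in $\mathcal R$. Among labels with $i\ne j$, the unique minimizer of $\Theta_X$ is therefore $(1-j,\zeta_t,S_t,R_t)$, with value $\frac12\|S_t\|^2-\|X^\top S_t\|_{S_1}$.

A label with $i=j$ cannot have a smaller value. Equality would require $\zeta^+=\zeta_t$ and
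$$\|X^\top S_t\|_{S_1}=\langle X^\top S_t,B(\zeta_t)\rangle=\langle X^\top S_t,Y_t\rangle.$$
Then $Y_t=R_t$ and $S_t=XR_t$, contrary to (4). The theorem follows from the two steps by induction. ∎

### B.5 Proof of Theorem 4.3

For an $s$-dimensional subspace $\mathcal V$ with projector $\Pi$, let $\mathcal E(\mathcal V)=\sum_{i\le s}\lambda_i-\operatorname{tr}(A\Pi)$. Let $\theta$ be its largest angle with the principal subspace.

**Lemma B.2.** Suppose $\lambda_s>\lambda_{s+1}$. Then $\mathcal E(\mathcal V)\ge(\lambda_s-\lambda_{s+1})\sin^2\theta$. Suppose further that $\theta<\pi/2$, and let $P$ be a polynomial that does not vanish at $\lambda_1,\dots,\lambda_s$. Then $P(A)\mathcal V$ also has dimension $s$ and angle less than $\pi/2$, and
$$\mathcal E(P(A)\mathcal V)\le\max_{i\le s<j}\frac{P(\lambda_j)^2}{P(\lambda_i)^2}\cdot\frac{\mathcal E(\mathcal V)}{\cos^2\theta}.$$
If in addition $\mathcal V$ is $A$-invariant, it is the principal subspace.

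*Proof.* In an eigenbasis write $A=\operatorname{Diag}(\Lambda_1,\Lambda_2)$, with $\Lambda_1$ of size $s$. Since $\operatorname{tr}\Pi=s$,
$$\mathcal E(\mathcal V)=\operatorname{tr}\big[(\Lambda_1-\lambda_{s+1}I)(I-\Pi_{11})\big]+\operatorname{tr}\big[(\lambda_{s+1}I-\Lambda_2)\Pi_{22}\big].$$
This gives the first claim. If $\theta<\pi/2$, then $\mathcal V=\operatorname{col}\binom IZ$ with $\|Z\|_{S_\infty}=\tan\theta$. In this case $I-\Pi_{11}=Z^\top Z(I+Z^\top Z)^{-1}$ and $\Pi_{22}=Z(I+Z^\top Z)^{-1}Z^\top$. Hence
$$\cos^2\theta\,D(Z)\le\mathcal E(\mathcal V)\le D(Z),\qquad D(Z)=\sum_{i\le s<j}(\lambda_i-\lambda_j)Z_{ji}^2.$$
Applying $P(A)$ multiplies $Z_{ji}$ by $P(\lambda_j)/P(\lambda_i)$, which proves the bound. Invariance gives $Z_{ji}=Z_{ji}\lambda_j/\lambda_i$, so $Z=0$. ∎

Taking $P(\lambda)=\lambda^k$ and $\theta\to0$ shows that simultaneous iteration attains (2) when $m=s$.

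**The method.** Take $p=2s$. A state holds a partial isometry $B$ and a list of fewer than $T$ pairs of matrices, stored with its length and padded with zeros. Given $(S,R)$, the update first appends $(Y,S)$, where $Y=BS^\dagger S$.

- If the list has fewer than $T$ entries, choose the new $B$ with column space $\operatorname{col}R$.
- Otherwise, let $\hat V$ consist of $s$ leading right singular vectors of $[S_0,\dots,S_{T-1}][Y_0,\dots,Y_{T-1}]^\dagger$. Choose the new $B$ with column space $\operatorname{col}[\hat V,R]$, and empty the list.

Add one more state $\zeta_*$, whose update gives an empty list and $\operatorname{col}B=\operatorname{col}R$. By Fact A.5, all choices can be made semialgebraic. Apply Theorem 4.2 and put $w[V]=w(0,\zeta_*,0,[V,0])$. Its value is $-\frac12\|XV\|^2$ by (10).

**The first cycle.** Let $\mathcal V=\operatorname{col}V$. For $j<T$, both $B(\zeta_j)$ and $Y_j$ have column space $A^j\mathcal V$, whose angle is less than $\pi/2$. So $XB(\zeta_j)$ has rank exactly $s$, and the gap condition in (4) holds. Also $S_{-1}=0\ne XR_{-1}$.

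Suppose that $S_j=XR_j$ for a first index $j\ge0$. Then $AR_j=X^\top S_j$, so $\operatorname{col}R_j=A^{j+1}\mathcal V$ is invariant. By Lemma B.2 it is the principal subspace. Theorem 4.2 still applies up to $w^{(j)}$ and gives $e_X(w^{(j)})=0$. The error then stays zero and there is nothing more to prove.

Otherwise (4) holds with $k=T$. The matrix formed at the restart is $X$ times the projector onto $\mathcal K=\mathcal V+A\mathcal V+\dots+A^{T-1}\mathcal V$. Thus $\operatorname{col}\hat V$ minimizes $\mathcal E$ among the $s$-dimensional subspaces of $\mathcal K$. Let
$$P(\lambda)=C_{T-1}\Big(\frac{2\lambda}{(1-\gamma)\lambda_s}-1\Big),$$
where $C_{T-1}$ is the Chebyshev polynomial of degree $T-1$. Then $|P(\lambda_j)|\le1$ for $j>s$, and $P(\lambda_i)\ge C_{T-1}\big(\frac{1+\gamma}{1-\gamma}\big)\ge\frac12\rho^{1-T}$ for $i\le s$. Since $2e_X(w^{(T)})\le\mathcal E(P(A)\mathcal V)$ and $2e_X(w^{(0)})=\mathcal E(\mathcal V)$, Lemma B.2 proves (5).

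**Later cycles.** Assume $e_X(w^{(0)})\le(\lambda_s-\lambda_{s+1})/4$. By descent, this bound holds at every iterate. At the first index $t$ of a cycle, (10) and interlacing give
$$\sigma_s(XB(\zeta_t))^2\ge\lambda_s-2e_X(w^{(t)})>\lambda_{s+1}\ge\sigma_{s+1}(XB(\zeta_t))^2,$$
so the gap condition holds there too. The subspace $\mathcal V=\operatorname{col}Y_t$ has $\mathcal E(\mathcal V)=2e_X(w^{(t)})$, so $\cos^2\theta\ge\frac12$ by Lemma B.2. The rest of the cycle proceeds as above with this $\mathcal V$, and it multiplies the error by at most $8\rho^{2T-2}$. ∎

### B.6 Proof of Theorem 4.4

**The matrices.** Let $\ell=4k+2$ and $p_0=v_s$. We will choose unit vectors $p_1,\dots,p_\ell$, lying in $\mathbb R^N$ for odd indices and in $\mathbb R^d$ for even indices. Within each space they will be orthogonal to one another and to the leading $s$ singular vectors of $X_0$. Let $E_i$ be the $N\times d$ outer product of $p_i$ and $p_{i+1}$. Define positive weights by
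$$\beta_0=\varepsilon,\qquad\beta_1^2=\frac{1-\sqrt\gamma}2,\qquad\beta_i^2=\frac{1-\gamma}4\quad(i\ge2),$$
and put
$$X^{[j]}=X_0+\sum_{i<j}\beta_iE_i,\qquad X_\varepsilon=X^{[\ell]},\qquad X'_\varepsilon=X_\varepsilon-\varepsilon E_0.$$

Let $J_j$ be the adjacency matrix of the path on $j$ vertices with weights $\beta_1,\dots,\beta_{j-1}$. The positive vector $x=(2^{-1/2},1,\dots,1)$ satisfies $J_jx\le\sqrt{1-\gamma}\,x$ entrywise, so $\|J_j\|_{S_\infty}\le\sqrt{1-\gamma}$. Both $X'_\varepsilon$ and $X_\varepsilon$ are therefore within $\sqrt{1-\gamma}$ of a rank-$s$ matrix in spectral norm. Both have $\sigma_s\ge1$, so both have gap $\gamma$.

By Proposition 2.2, $\langle HW^\top,E_i\rangle=0$ for all $i$. Hence $(w,h)$ is a solution for $X'_\varepsilon$, and
$$f_{X_\varepsilon}(w)\le\Psi_{X_\varepsilon}(w,h)=-\Phi(X_0).\tag{11}$$

**Choosing the vectors.** Denote the successive blocks $W^{(0)},H^{(0)},W^{(1)},\dots,W^{(k)}$ by $Q_1,\dots,Q_{2k+1}$. Once $Q_j$ is known, choose $p_j$ orthogonal also to all columns of $Q_1,\dots,Q_j$ that lie in its space. Then answer with the product of $X^{[j]}$, or its transpose, and $Q_j$. Choose the remaining vectors orthogonal to all the blocks in their space. The assumption on the dimensions leaves room for these choices.

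For $i\ge j$, the factor of $E_i$ that meets $Q_j$ has index at least $j+1$, so it is orthogonal to $Q_j$. All answers therefore agree with $X_\varepsilon$, and
$$f_{X_\varepsilon}(w^{(k)})=f_{X^{[2k+1]}}(w^{(k)})\ge-\Phi(X^{[2k+1]}).\tag{12}$$

**The values.** For small $\varepsilon$, the first $s-1$ singular values of $X^{[j]}$ are those of $X_0$. The next one, $\tau_j$, is the largest eigenvalue of the weighted path $u_s,v_s,p_1,\dots,p_j$. Eliminating all vertices except $v_s$ gives
$$\tau_j-\tau_j^{-1}=\varepsilon^2\big[(\tau_jI-J_j)^{-1}\big]_{11}.$$
Thus $\tau_j=1+\frac12g_j\varepsilon^2+o(\varepsilon^2)$, where $g_j=[(I-J_j)^{-1}]_{11}$. The $LDL^\top$ pivots of $I-J_j$ are $d_1=1$ and $d_i=(1+\sqrt\gamma)/2$ for $i\ge2$, so
$$g_j=\sum_{i=1}^j\frac1{d_i}\prod_{l=1}^{i-1}\frac{\beta_l^2}{d_l^2}=1+\rho+\dots+\rho^{j-1}.$$

Finally, $\varphi$ is convex and strictly increasing in its last argument. Together with (11) and (12), this gives
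$$\frac{e_{X_\varepsilon}(w^{(k)})}{e_{X_\varepsilon}(w^{(0)})}\ge\frac{\Phi(X^{[\ell]})-\Phi(X^{[2k+1]})}{\Phi(X^{[\ell]})-\Phi(X_0)}\ge\frac{\tau_\ell-\tau_{2k+1}}{\tau_\ell-1}\longrightarrow\frac{\rho^{2k+1}}{1+\rho^{2k+1}}\ge\frac12\rho^{2k+1}.$$
∎
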